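\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{GINT: Near-Optimal Jointly Private GCN Inference on High-Degree Graphs via Tangent Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph convolutional network (GCN) reads the private graph again whenever it makes a prediction, so private training alone does not protect the edges. {\sf GCON} avoids this leak by answering each user from her own edges only, which discards all but one hop of the trained network. We ask how accurately the full $m$-hop prediction can be served when any $t$ users may pool their answers.

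We propose {\sf GINT}, which passes shared Gaussian noise through the derivative of a smoothed prediction head. It applies to mean-aggregation networks of any width with nonexpansive layers, states in the unit ball, and 1-Lipschitz scalar heads. {\sf GINT} satisfies joint edge differential privacy on every graph. On graphs of minimum degree $d$, its error is $O\big((\sqrt{\tau}+m\tau^{1/4})\log^{3/4}(1/\delta)/(\epsilon d^2)\big)$, where $\tau=\min\{t,d\}$ and $\epsilon\le1$. This is optimal for the class up to the logarithmic factor when $\epsilon\ge 1/d$, $\delta\le\epsilon/20$, and $2\le m\le\epsilon d^2/\sqrt\tau$.

The fourth root comes from a general law. Any $q$ fixed 1-Lipschitz functions of a statistic with Euclidean sensitivity 1 can be released with expected error $O(q^{1/4}\log^{3/4}(1/\delta)/\epsilon)$ each, in any dimension, whereas composition gives $\sqrt q$. This is tight up to a constant factor when the dimension is at least $q$, $q\ge\ln(1/\delta)$, and $\delta\le\epsilon^2/20$. The smoothing step is a convex program for convex functions and requires global optimization in general.
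\end{abstract}

\section{Introduction}\label{sec:intro}
Social platforms and payment networks use graph convolutional networks (GCNs)~\cite{kipf} to score each user from the features of the users around her. The links along which these features travel are often confidential, and they can be recovered from the scores~\cite{he,linkteller}. Edge-level differential privacy (DP)~\cite{dmns} is the standard way to rule out such attacks.

This paper concerns the prediction stage. Wei et al.~\cite{gcon} showed that one edge changes the linearly aggregated $m$-hop features of all nodes by only $O(m)$ in total. Their method {\sf GCON} uses this bound to train a private model without disturbing message passing. At prediction time on a private graph, they observe that a user already knows her own edges, and they answer her query from those edges alone. This leaks nothing further, but it replaces the trained $m$-hop network by a one-hop network. In their experiments with a public test graph, accuracy keeps improving up to about ten hops.

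To use more hops, we need a privacy notion in which a user's answer may reveal her own edges but not those of others. This is joint DP~\cite{kpru}. Since users can share what they receive, we require it against every coalition of at most $t$ users.

\vspace{1pt}\noindent\textbf{Challenges.}
Suppose that all degrees are at least $d$ and that the layers are nonexpansive. An edge between two other people then moves a user's prediction by $O(m/d^2)$, which is easy to hide from her alone. However, the same edge can move the predictions of $d$ users by this amount, and $\tau=\min\{t,d\}$ of them may collude.

There are two standard remedies. Independent noise on each answer can be averaged out by the coalition, so it must be larger by a factor of $\sqrt\tau$. Shared noise in a hidden layer cannot be averaged out. However, a nonlinear prediction head can turn noise in $k$ hidden coordinates into a bias that is larger by a factor of $\sqrt k$. Both remedies are costly for wide networks and large coalitions.

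\vspace{1pt}\noindent\textbf{Limitations of existing solutions.}
{\sf GAP}~\cite{gap} adds noise of order $\sqrt m/\epsilon$ to each coordinate of each neighborhood sum, that is, of order $\sqrt m/(\epsilon d)$ to a mean over $d$ neighbors. {\sf CARIBOU}~\cite{caribou} removes the growth in $m$ for strictly contractive layers. Both also hide a user's edges from herself, which forces a worst-case error of order $1/(\epsilon d)$. Epasto et al.~\cite{epasto} exploit the user's knowledge of her own edges and reach noise of order $1/(\alpha\epsilon d^2)$ for personalized PageRank with restart probability $\alpha$. Their guarantee is for linear propagation and for $t=1$. \textit{What is the smallest error with which a deep nonlinear GCN can serve users who collude?}

\vspace{1pt}\noindent\textbf{Our contributions.}
We answer this question for networks with mean aggregation, nonexpansive layers, unit-ball states, and 1-Lipschitz scalar heads (Definition~\ref{def:net}). Our algorithm is \underline{g}raph \underline{in}ference via \underline{t}angent perturbation ({\sf GINT}). Table~\ref{tab:rates} compares the bounds.

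Firstly, {\sf GINT} is private on every graph, and on graphs of minimum degree $d$ its error is
\begin{equation}\label{eq:rate}
O\left(\frac{\sqrt\tau+m\,\tau^{1/4}}{\epsilon d^2}\,\log^{3/4}\frac1\delta\right).
\end{equation}
The bound does not depend on the width, the number of nodes, or the maximum degree. Under unrestricted collusion, it is $(d^{-3/2}+md^{-7/4})/\epsilon$ up to the logarithm. In particular, $d^{1/4}$ layers cost the same order of error as two layers.

Secondly, Eq.~(\ref{eq:rate}) is optimal up to the logarithmic factor at every width $k\ge\tau$, provided that $1/d\le\epsilon\le1$, $\delta\le\epsilon/20$, and $2\le m\le\epsilon d^2/\sqrt\tau$. In the same range, the factor $\tau^{1/4}$ disappears from the optimal rate if the heads are affine or the width is constant. We also determine the rate under ordinary edge DP, where all predictions are published. For $\tau=d$ and the same range, it is $(d^{-1}+md^{-7/4})/\epsilon$ up to a factor of $\log^{3/2}(1/\delta)$.

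Thirdly, we isolate the reason for the fourth root, which does not involve graphs. Consider a vector statistic with Euclidean sensitivity $\Delta$. The Gaussian mechanism answers any number of unit-norm linear queries about it with expected error about $\Delta/\epsilon$ each. For $q$ nonlinear 1-Lipschitz queries, composition gives $\sqrt q\,\Delta/\epsilon$. We prove that, for queries fixed in advance, the optimal worst-case error is
\[
\Theta\big(q^{1/4}\log^{3/4}(1/\delta)\,\Delta/\epsilon\big)
\]
when the dimension is at least $q$, $q\ge\ln(1/\delta)$, and $\delta\le\epsilon^2/20$. In a smaller dimension $k\ge\ln(1/\delta)$, the optimal error averaged over the queries scales as $k^{1/4}$ up to logarithms. Perturbing the statistic and then evaluating the queries only guarantees $\sqrt k$.

These results concern accuracy. {\sf GINT} smooths each head, which is a convex program if the head is convex. We do not claim polynomial running time for general heads.

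\begin{table}[t]
\caption{Error in units of $1/(\epsilon d^2)$, omitting constants and $\log(1/\delta)$}
\label{tab:rates}\centering
\begin{tabular}{l|l}
\toprule
Method & Error\\
\midrule
Independent noise on the answers & $m\sqrt\tau$\\
Shared hidden noise (Theorem~\ref{thm:variants}) & $\sqrt\tau+m\sqrt k$\\
\quad with affine heads & $\sqrt\tau+m$\\
{\sf GINT} (Theorem~\ref{thm:main}) & $\sqrt\tau+m\tau^{1/4}$\\
\midrule
Lower bound (range of Theorem~\ref{thm:lower}) & $\sqrt\tau+m\min\{k,\tau\}^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} gives background, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:gint} describes {\sf GINT}. Sections~\ref{sec:analysis} and~\ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

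\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\B$ for the unit ball of $\R^k$. Lipschitz constants refer to the Euclidean norm. A single subscript on a matrix selects a row.

\subsection{Graph Convolutional Networks}
Let $G$ be a simple undirected graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$. Put $\hat A=A+I$. The degree $d_i=\sum_j\hat A_{ij}$ counts the self-loop. As in~\cite{gcon}, messages are aggregated by the matrix $\tilde A_{ij}=\hat A_{ij}/d_i$.

\begin{definition}[Network]\label{def:net}
A network of depth $m\ge2$ and width $k$ consists of a feature matrix $H^{(0)}$ with rows in $\B$, 1-Lipschitz layers $\phi_{l,i}:\B\to\B$ for $1\le l<m$ and $i\in V$, and 1-Lipschitz heads $f_i:\R^k\to\R$. Its predictions $y_i$ on $G$ are given by
\begin{equation}\label{eq:net}
\begin{aligned}
H^{(l)}_i&=\phi_{l,i}\big((\tilde AH^{(l-1)})_i\big),\\
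z_i&=(\tilde AH^{(m-1)})_i,\qquad y_i=f_i(z_i).
\end{aligned}
\end{equation}
\end{definition}

One example of a layer is $u\mapsto\mathrm{ReLU}(\Theta u+\theta)$, with $\Theta$ of spectral norm at most 1, followed by projection onto $\B$. Another is the approximate PageRank step $u\mapsto(1-\alpha)u+\alpha H^{(0)}_i$ used in {\sf GCON}.

\subsection{Differential Privacy}
Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. We set
\begin{equation}\label{eq:nu}
L=\sqrt{2\ln(6/\delta)},\qquad \nu=2L/\epsilon .
\end{equation}
Both numbers exceed 1.

\begin{definition}[DP~\cite{dmns,dr}]
Random variables $Y,Y'$ are $(\epsilon,\delta)$-indistinguishable if $\Pr[Y'\in\mathcal O]\le e^\epsilon\Pr[Y\in\mathcal O]+\delta$ for every event $\mathcal O$, and likewise with $Y$ and $Y'$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on any two neighboring inputs are $(\epsilon,\delta)$-indistinguishable.
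\end{definition}

If a chain of $s$ such steps joins $Y$ to $Y'$, induction gives
\begin{equation}\label{eq:group}
\Pr[Y'\in\mathcal O]\le e^{s\epsilon}\Pr[Y\in\mathcal O]+(e^{s\epsilon}-1)\delta/\epsilon .
\end{equation}

\begin{fact}[{Gaussian mechanism~\cite[Theorem A.1]{dr}}]\label{fact:gauss}
If $\xi$ is a standard Gaussian vector and $\|u\|\le1/\nu$, then $\xi$ and $\xi+u$ are $(\epsilon/2,\delta/4)$-indistinguishable.
\end{fact}

\subsection{Lipschitz Functions}
Every real 1-Lipschitz function on a subset of $\R^k$ extends to a 1-Lipschitz function on $\R^k$~\cite{mcshane}. We also use the regularization of Lasry and Lions~\cite{ll}, whose constants do not depend on $k$. Appendix~\ref{app:smooth} recalls the proof.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f:\R^k\to\R$ be 1-Lipschitz, let $\lambda>0$, and put
\[
\tilde f(z)=\max_{u}\min_{v}\left[f(v)+\frac{\|v-u\|^2}{4\lambda}-\frac{\|u-z\|^2}{2\lambda}\right].
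\]
Then $\tilde f$ is differentiable, $|\tilde f-f|\le\lambda$, $\|\nabla\tilde f\|\le1$, and $\nabla\tilde f$ is $(1/\lambda)$-Lipschitz.
\end{lemma}

In particular,
\begin{equation}\label{eq:taylor}
|\tilde f(z')-\tilde f(z)-\langle\nabla\tilde f(z),z'-z\rangle|\le\frac{\|z'-z\|^2}{2\lambda}.
\end{equation}

\section{Problem Setting}\label{sec:problem}
The nodes and the network, including its features, are public. If the network was trained on $G$ with edge DP, that budget adds to ours by composition. A trusted server holds the edges and sends one answer $\hat y_i$ to each user $i$.

\begin{definition}[Joint edge DP]\label{def:joint}
An algorithm is $(\epsilon,\delta,t)$-jointly private if the following holds for all graphs $G,G'$ that differ in one edge $\{a,b\}$, and all $C\subseteq V\setminus\{a,b\}$ with $|C|\le t$. The vectors $(\hat y_i)_{i\in C}$ produced on $G$ and on $G'$ are $(\epsilon,\delta)$-indistinguishable.
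\end{definition}

The case $t=1$ is the notion used in~\cite{epasto,diffusion}, and $t=n$ is the edge version of joint DP~\cite{kpru}. Ordinary edge DP imposes the condition for $C=V$, and is stronger than both.

Fix integers $d,t\ge1$, and let $\tau=\min\{t,d\}$. The \textit{error} of an algorithm for a network is the maximum of $\E|\hat y_i-y_i|$ over all users and all graphs whose degrees are at least $d$. Privacy must hold on every graph, whatever its degrees.

\section{GINT}\label{sec:gint}

\subsection{High-Level Idea and Major Challenges}
Suppose for now that $q$ users apply different heads to the same vector $z$, and that an edge moves $z$ by a unit vector $u$. Releasing $f_i(z+\sigma\xi)$ with one Gaussian $\xi$ is private, because a shift of $\xi$ accounts for $u$ in all answers at once. Its error can be $\sigma\sqrt k$. {\sf GINT} keeps only the first-order term, $\sigma\langle\nabla f_i(z),\xi\rangle$, whose standard deviation is at most $\sigma$ in any dimension. We call it \textit{tangent noise}. This raises three difficulties.

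\vspace{3pt}\noindent\textbf{Challenge 1: the heads are not linear.}
A shift of $\xi$ now accounts only for the linear part of $f_i(z+u)-f_i(z)$. Near a kink, the remainder is as large as the whole change.

\vspace{3pt}\noindent\textbf{Challenge 2: the noise depends on the data.}
The gradients are evaluated at the private point $z$, so the correlations between answers can reveal an edge.

\vspace{3pt}\noindent\textbf{Challenge 3: users have different neighborhoods.}
In a graph, the vectors $z_i$ are overlapping averages. An edge has a small effect on many hidden states and a larger effect on the states of its endpoints.

\subsection{Solution Overview}
For Challenge 1, we smooth each head at scale $\lambda$. The $q$ remainders then have joint norm $O(\sqrt q/\lambda)$. The same smoothing handles Challenge 2, because the matrix of gradients moves by $O(\sqrt q/\lambda)$ in Frobenius norm. For constant privacy parameters, independent noise of size $\sqrt q/\lambda$ hides both effects. Smoothing costs a bias of $\lambda$, and the two costs balance at $\lambda=q^{1/4}$.

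For Challenge 3, we attach an independent Gaussian vector to every node and aggregate these vectors along the last hop. This hides the spread-out effect of an edge. The independent noise hides its effect through the endpoints.

\subsection{The Complete Algorithm}
To obtain privacy on all graphs, we aggregate with
\begin{equation}\label{eq:P}
P_{ij}=\hat A_{ij}/\bar d_i,\qquad \bar d_i=\max\{d_i,d\}.
\end{equation}
If all degrees are at least $d$, then $P=\tilde A$ and message passing is unaltered. The parameters are
\begin{equation}\label{eq:params}
\begin{aligned}
g&=4m/d^2, &\sigma&=\nu g\sqrt d,\\
\lambda&=2\sqrt L\,\nu g\,\tau^{1/4}, & w&=\lambda+w_0,
\end{aligned}
\end{equation}
where $w_0=4\nu\sqrt\tau/d^2$.

\begin{algorithm}[ht]\small
\caption{Inference with {\sf GINT}}\label{alg:gint}
\KwIn{Graph $G$, a network, and parameters $d,t,\epsilon,\delta$.}
\KwOut{An answer $\hat y_i$ for each user $i$.}
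Compute every $z_i$ by Eq.~(\ref{eq:net}), with $P$ in place of $\tilde A$\;
Smooth each head $f_i$ to $\tilde f_i$ by Lemma~\ref{lem:smooth}\;
Draw $\Xi\in\R^{n\times k}$ and $\eta\in\R^n$ with independent $\mathcal N(0,1)$ entries, and keep them secret\;
Send user $i$ the answer
$\hat y_i=\tilde f_i(z_i)+\sigma\langle\nabla\tilde f_i(z_i),(P\Xi)_i\rangle+w\eta_i$\;
\end{algorithm}

Algorithm~\ref{alg:gint} uses one forward pass, one extra aggregation, and one value and gradient of each smoothed head. For a convex head, one may use the Moreau envelope $\min_v[f(v)+\|v-z\|^2/(2\lambda)]$, which has all the properties in Lemma~\ref{lem:smooth}. For black-box nonconvex functions, there are known obstacles to efficient dimension-free smoothing~\cite{ks}.

\section{Analysis}\label{sec:analysis}
The guarantee of Algorithm~\ref{alg:gint} is as follows. It is proved in Appendix~\ref{app:main}.

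\begin{theorem}\label{thm:main}
For every network as in Definition~\ref{def:net}, {\sf GINT} is $(\epsilon,\delta,t)$-jointly private. On every graph and for every user $i$,
\[
\E|\hat y_i-y_i|\le3\lambda+w_0+\beta_i,\qquad \beta_i=1-(P^m\one)_i .
\]
If all degrees are at least $d$, then $\beta_i=0$, and the error is bounded by Eq.~(\ref{eq:rate}).
\end{theorem}

\noindent\textbf{Remark.} The term $\beta_i$ is at most the probability that an $(m-1)$-step walk from $i$ with transition matrix $\tilde A$ meets a node of degree below $d$, counting its start. Thus low-degree nodes harm a user only to the extent that her walk reaches them.

We also analyze two variants in Appendix~\ref{app:variants}. The first uses ordinary shared noise, and the second publishes all answers.

\begin{theorem}\label{thm:variants}
Consider any network as in Definition~\ref{def:net}.

(a) The answers $\hat y_i=f_i\big(z_i+\sigma(P\Xi)_i\big)+w_0\eta_i$ are $(\epsilon,\delta,t)$-jointly private. Their error is
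\[
O\big((\sqrt\tau+m\sqrt k)\sqrt{\log(1/\delta)}/(\epsilon d^2)\big).
\]
If the heads are affine, $\sqrt k$ can be replaced by 1.

(b) Let $m\le\epsilon d^{3/2}$. Run {\sf GINT} with $\tau=d$ and with $w$ increased by $\nu(5Lg+53L^2/d)$. Then the whole vector $(\hat y_i)_{i\in V}$ satisfies ordinary $(\epsilon,\delta)$ edge DP, and the error is
\[
O\big((d^{-1}+md^{-7/4})\log^{3/2}(1/\delta)/\epsilon\big).
\]
\end{theorem}

\subsection{Analysis Overview}
The proof of Theorem~\ref{thm:main} has two stages: (i) comparing two Gaussian vectors whose means and covariances both differ, and (ii) bounding these differences on neighboring graphs. Stage (i) is the next lemma, proved in Appendix~\ref{app:tangent}.

\begin{lemma}[Tangent noise]\label{lem:tangent}
Let $\xi,\eta$ be independent standard Gaussian vectors, and let
\[
Y=\mu+\sigma J\xi+w\eta,\qquad Y'=\mu'+\sigma J'\xi+w\eta
\]
for fixed vectors $\mu,\mu'$, matrices $J,J'$, and $\sigma,w>0$. Suppose that $\mu'-\mu=Ju+r$ and
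\[
\sigma\ge\nu\|u\|,\qquad w\ge\nu\big(\|r\|+2L\sigma\|J'-J\|_F\big).
\]
Then $\Pr[Y'\in\mathcal O]\le e^\epsilon\Pr[Y\in\mathcal O]+\delta$ for every event $\mathcal O$.
\end{lemma}

\subsection{Sensitivity of the Last Hidden Layer}
Stage (ii) extends the $O(m)$ sensitivity bound of~\cite{gcon} to nonlinear layers, and separates the two effects in Challenge 3. The proof is in Appendix~\ref{app:sens}.

\begin{lemma}\label{lem:sens}
Let $G,G'$ differ in the edge $\{a,b\}$. Run the network with the respective matrices $P,P'$, and use primes for quantities on $G'$. There is a decomposition $H'^{(m-1)}-H^{(m-1)}=U+W$ with the following properties.

(a) $\|U\|_F\le g\sqrt d$.

(b) For all $C\subseteq V\setminus\{a,b\}$ with $|C|\le t$,
\[
\sum_{i\in C}\|(PW)_i\|^2\le\frac{16\tau}{d^4},\qquad
\sum_{i\in C}\|z_i'-z_i\|^2\le\tau g^2 .
\]

(c) For $i\notin\{a,b\}$, $P_i'=P_i$ and $\|z_i'-z_i\|\le g$. For $i\in\{a,b\}$, $\|P_i'-P_i\|\le2/d$ and $\|z_i'-z_i\|\le g+2/d$.
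\end{lemma}

\subsection{Lipschitz Queries on an Arbitrary Statistic}
Lemma~\ref{lem:tangent} also applies outside graph learning. A statistic $z(D)\in\R^k$ has \textit{sensitivity} $\Delta$ if $\|z(D)-z(D')\|\le\Delta$ for all neighboring datasets.

\begin{theorem}\label{thm:general}
Let $z=z(D)\in\R^k$ have sensitivity $\Delta$, and let $f_1,\dots,f_q:\R^k\to\R$ be fixed 1-Lipschitz functions.

(a) There is an $(\epsilon,\delta)$-DP algorithm whose answers satisfy, for every $j$,
\[
\E|Y_j-f_j(z)|=O\big(q^{1/4}\log^{3/4}(1/\delta)\,\Delta/\epsilon\big).
\]

(b) There is an $(\epsilon,\delta)$-DP algorithm that outputs a point $\hat z\in\R^k$ for which $\E\frac1q\sum_j|f_j(\hat z)-f_j(z)|$ is
\[
O\big((k\log(2k))^{1/4}\log^{3/4}(1/\delta)\,\Delta/\epsilon\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. For example, $z$ may be the parameter vector returned by a training algorithm of sensitivity $\Delta$, and $f_j$ the prediction at the $j$-th public test point. If these predictions are 1-Lipschitz in the parameters, part (b) publishes a model whose average prediction error grows only with the fourth root of the number of parameters, up to a logarithm.

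\section{Lower Bounds}\label{sec:lower}
We now show that the exponents above cannot be improved. In both theorems, $c>0$ is an absolute constant.

\begin{theorem}\label{thm:lower}
Let $1/d\le\epsilon\le1$, $\delta\le\epsilon/20$, and $2\le m\le\epsilon d^2/\sqrt\tau$. For every $k\ge1$, there is a network of depth $m$ and width $k$ on $4d$ nodes for which every $(\epsilon,\delta,t)$-jointly private algorithm has error at least
\[
c\cdot\frac{\sqrt\tau+m\min\{k,\tau\}^{1/4}}{\epsilon d^2}.
\]
For $k=1$, its heads are affine. For ordinary edge DP, the statement with $\tau=d$ remains true when the summand $\sqrt\tau$ is replaced by $d$.
\end{theorem}

\begin{theorem}\label{thm:lowergeneral}
Let $\delta\le\epsilon^2/20$ and $\min\{k,q\}\ge\ln(1/\delta)$. Let $z(D)$ be the sum of a dataset of vectors in $\R^k$ of norm at most $\Delta$, where neighbors differ by adding or removing one vector. There are 1-Lipschitz functions $f_1,\dots,f_q$ such that every $(\epsilon,\delta)$-DP algorithm satisfies, on some dataset,
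\[
\E\frac1q\sum_j|Y_j-f_j(z)|\ge c\min\{k,q\}^{1/4}\log^{3/4}(1/\delta)\,\frac\Delta\epsilon .
\]
\end{theorem}

Both proofs use a reconstruction attack in the style of~\cite{dn,dy}. A signed sum of $N$ bits has Euclidean Lipschitz constant $\sqrt N$. On the vertices of the cube, clipping the sum to its typical range reduces this constant to $O(N^{1/4})$. The clipped sums still suffice for reconstruction.

Formally, let $N$ be a power of two, and let $M\in\{\pm1\}^{N\times N}$ be the Sylvester--Hadamard matrix, so that $M^TM=NI$. For $x\in\{\pm1\}^{N\times p}$, let $\chi(x)$ be the matrix $Mx/\sqrt N$ with its entries clipped to $[-2,2]$. For uniformly random $x$, the \textit{mean error} of an estimate $\hat\chi$ is the expected average of the entries of $|\hat\chi-\chi(x)|$. Put $c_0=1/2000$.

\begin{lemma}\label{lem:recon}
(a) If $x,x'$ differ in $h$ rows, each entry of $\chi(x)-\chi(x')$ is at most $\sqrt{8h}/N^{1/4}$ in absolute value.

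(b) There is a decoder $\hat\chi\mapsto\hat x$ such that, if the mean error is at most $c_0$, the expected fraction of entries on which $\hat x$ and $x$ differ is below $1/13$.

(c) Let $p=1$ and $\delta\le\epsilon/20$. Suppose that, whenever $x,x'$ differ in one entry, the laws of $\hat\chi$ are joined by a chain of at most $2/\epsilon$ steps that are each $(\epsilon,\delta)$-indistinguishable. Then the mean error exceeds $c_0$.
\end{lemma}

For Theorem~\ref{thm:lower}, we store $x$ in a nearly complete graph. A network with a constant bias accumulates $x$ in its hidden state, at a rate of order $1/(\epsilon d^2)$ per layer, and the heads evaluate $\chi$. The details are in Appendices~\ref{app:recon}--\ref{app:lowergeneral}.

\vspace{2pt}\noindent\textbf{Remark.} Theorem~\ref{thm:general}(a) is false for $\rho$-zero-concentrated DP~\cite{bs}, the notion satisfied by compositions of ordinary Gaussian mechanisms. To see this, index the coordinates of $\R^{2^q}$ by $x\in\{\pm1\}^q$. Let $D_x$ consist of $s$ copies of $\Delta e_x$, and extend $f_j(s\Delta e_x)=s\Delta x_j/2$ to a 1-Lipschitz function.

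An error of at most $s\Delta/8$ per query reveals each $x_j$ with probability at least $3/4$. For uniform $x$, the output then carries at least $q/8$ nats of information, by Fano's inequality. Group privacy~\cite{bs} bounds its Kullback--Leibler divergence from the output on the empty dataset, and hence this information, by $\rho s^2$. For $q>8\rho$, the error is therefore $\Omega(\Delta\sqrt{q/\rho})$.

\section{Related Work}\label{sec:related}
Edge-private graph networks have been built by perturbing the graph~\cite{linkteller}, the aggregations~\cite{gap,caribou}, or the training objective~\cite{gcon}. Chien et al.~\cite{chien} formulate privacy for model weights and predictions together. Recent work extends aggregation perturbation to dynamic graphs~\cite{pridyg} and bounds misclassification through subsampling stability~\cite{zhang}. Our sensitivity analysis builds on that of {\sf GCON}, and Eq.~(\ref{eq:P}) is a variant of its clipped propagation matrix.

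The closest results in our privacy model are those of Epasto et al.~\cite{epasto} and of Wei, Chien, and Li~\cite{diffusion}, which treat linear diffusion for a single recipient. The $d^{-2}$ scaling at $t=1$, together with a matching sensitivity example, is due to~\cite{epasto}. Joint DP was introduced by Kearns et al.~\cite{kpru}. Theorem~\ref{thm:variants}(a) is close in spirit to the billboard technique~\cite{billboard}, in which users combine a shared private signal with their own data.

For arbitrary low-sensitivity queries, the $\sqrt q$ cost of composition is unavoidable~\cite{dn,su}. Theorem~\ref{thm:general} shows that a Euclidean Lipschitz condition halves this exponent. We are not aware of an earlier dimension-free bound below $\sqrt q$ for this class.

Several of our ingredients are classical. Noise with a data-dependent scale or covariance appears in~\cite{nrs,bbds}, and the smoothing is from~\cite{ll}. The least-squares step in Theorem~\ref{thm:general}(b) follows the projection mechanism~\cite{ntz}. Hadamard reconstruction is due to Dwork and Yekhanin~\cite{dy}. Packing arguments for Lipschitz queries appear in~\cite{de}, and Steinke and Ullman~\cite{su} used group privacy to obtain the sharp dependence on $\delta$ for marginals.

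\section{Conclusion}\label{sec:conclusion}
We determined, up to a factor of $\log^{3/4}(1/\delta)$, the worst-case error of jointly private inference for nonexpansive mean-aggregation networks of unrestricted width. The result concerns graphs of minimum degree $d$ and the parameter range of Theorem~\ref{thm:lower}. It rests on a fourth-root law for Lipschitz queries.

Three gaps remain. For widths $1\ll k\ll\tau$, we only know that the coefficient of $m$ lies between $k^{1/4}$ and $\min\{\sqrt k,\tau^{1/4}\}$. For depths above $\epsilon d^2/\sqrt\tau$, the upper bound of Theorem~\ref{thm:main} holds, but we have no matching lower bound. Finally, we do not know whether the optimal error can be attained in polynomial time for general neural heads.

\appendix

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Let $F(u)=\min_v[f(u+v)+\|v\|^2/(4\lambda)]$, so that $\tilde f(z)=\max_v[F(z+v)-\|v\|^2/(2\lambda)]$. Both functions are 1-Lipschitz, being an infimum and a supremum of 1-Lipschitz functions. Optimizing over $\|v\|$ gives $f-\lambda\le F\le f$ and $F\le\tilde f\le F+\lambda/2$. Hence $|\tilde f-f|\le\lambda$.

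The function $\tilde f(z)+\|z\|^2/(2\lambda)$ is a supremum of affine functions, so it is convex. Likewise, $F_0(u)=F(u)-\|u\|^2/(4\lambda)$ is concave. Expanding the squares gives
\[
\tilde f(z)-\frac{\|z\|^2}{2\lambda}=\max_u\left[F_0(u)-\frac{\|u-2z\|^2}{4\lambda}\right].
\]
The bracket is jointly concave in $(u,z)$, so the left side is concave.

Every mollification of $\tilde f$ therefore has Hessian between $-I/\lambda$ and $I/\lambda$, and gradient of norm at most 1. Letting the mollification radius tend to zero and applying the Arzel\`a--Ascoli theorem to the gradients proves the remaining claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tangent}}\label{app:tangent}
\begin{proof}
Put $Y''=\mu+\sigma J(\xi+u/\sigma)+w\eta$. Then
\[
Y'=Y''+r+\sigma(J'-J)\xi .
\]
Let $F=\|J'-J\|_F$. The function $\xi\mapsto\|(J'-J)\xi\|$ is $F$-Lipschitz and has mean at most $F$. By Gaussian concentration, it exceeds $2LF\ge(1+L)F$ with probability at most $e^{-L^2/2}=\delta/6$.

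Condition on a value of $\xi$ outside this event. Then $Y'$ arises from $Y''$ by shifting $\eta$ by a fixed vector of norm at most $(\|r\|+2L\sigma F)/w\le1/\nu$. Applying Fact~\ref{fact:gauss} and averaging over $\xi$ gives
\[
\Pr[Y'\in\mathcal O]\le e^{\epsilon/2}\Pr[Y''\in\mathcal O]+\delta/4+\delta/6 .
\]
Next, $Y''$ arises from $Y$ by shifting $\xi$ by $u/\sigma$, whose norm is at most $1/\nu$. Hence
\[
\Pr[Y''\in\mathcal O]\le e^{\epsilon/2}\Pr[Y\in\mathcal O]+\delta/4 .
\]
The lemma follows because $e^{1/2}/4+1/4+1/6<1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
\begin{proof}
For a nonnegative vector $v\in\R^n$, put $|v|_*=\sum_i\bar d_iv_i$. Symmetry of $\hat A$ gives $|Pv|_*=\sum_jd_jv_j\le|v|_*$. Since $P_{ij}\le1/d$ and $\bar d_i\ge d$,
\begin{equation}\label{eq:spread}
(Pv)_i\le|v|_*/d^2,\qquad \sum_i(Pv)_i\le|v|_*/d .
\end{equation}
Consequently, for every $C\subseteq V$,
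\begin{equation}\label{eq:coalition}
\sum_{i\in C}(Pv)_i^2\le\min\{|C|,d\}\,|v|_*^2/d^4 .
\end{equation}

Only rows $a$ and $b$ of $P$ change. Let $d_0$ be the smaller of the two degrees of $a$. If $d_0<d$, row $a$ changes by $1/d$ in $\ell_1$ norm. Otherwise it changes by $2/(d_0+1)$. In both cases the change is at most $2/\bar d_a$, and the same holds for $b$. Define $\psi_i=2/\bar d_i$ for $i\in\{a,b\}$ and $\psi_i=0$ elsewhere. Then $|\psi|_*=4$.

Let $v^{(l)}_i=\|H'^{(l)}_i-H^{(l)}_i\|$. The layers are 1-Lipschitz and all states lie in $\B$. Thus, entrywise,
\begin{equation}\label{eq:rec}
\begin{aligned}
v^{(l)}&\le Pv^{(l-1)}+\psi,\\
\|z_i'-z_i\|&\le(Pv^{(m-1)})_i+\psi_i .
\end{aligned}
\end{equation}
As $v^{(0)}=0$, induction gives $|v^{(l)}|_*\le4l$. Part (c) follows from Eqs.~(\ref{eq:spread}) and~(\ref{eq:rec}). The second bound in (b) follows from Eq.~(\ref{eq:coalition}).

By Eq.~(\ref{eq:rec}), we can split row $i$ of $H'^{(m-1)}-H^{(m-1)}$ into parallel vectors $U_i$ and $W_i$ with $\|U_i\|\le(Pv^{(m-2)})_i$ and $\|W_i\|\le\psi_i$. Eq.~(\ref{eq:coalition}) with $C=V$ and $v=v^{(m-2)}$ gives (a). With $v=\psi$, it gives the first bound in (b).
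\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Each row of $P$ has sum at most 1 and entries at most $1/d$. Hence $\|P_i\|\le1/\sqrt d$.

\noindent\textbf{Privacy.} Fix $G,G'$ and $C$ as in Definition~\ref{def:joint}. The answers to $C$ have the form in Lemma~\ref{lem:tangent}, with $\mu_i=\tilde f_i(z_i)$ and
\[
(J\Xi)_i=\langle\nabla\tilde f_i(z_i),(P\Xi)_i\rangle .
\]
Take $u=U$ from Lemma~\ref{lem:sens}, viewed as a vector. Then $\sigma\ge\nu\|u\|$.

For $i\in C$, we have $z_i'-z_i=(PU)_i+(PW)_i$. By Eq.~(\ref{eq:taylor}) and Lemma~\ref{lem:sens}(c), the residual $r=\mu'-\mu-Ju$ satisfies
\[
|r_i|\le\|(PW)_i\|+\frac{g\|z_i'-z_i\|}{2\lambda}.
\]
Row $i$ of $J'-J$ is the tensor product of $P_i$ with $\nabla\tilde f_i(z_i')-\nabla\tilde f_i(z_i)$. Its norm is at most $\|z_i'-z_i\|/(\lambda\sqrt d)$. Lemma~\ref{lem:sens}(b) now gives
\[
\|r\|\le\frac{4\sqrt\tau}{d^2}+\frac{g^2\sqrt\tau}{2\lambda},\qquad
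\|J'-J\|_F\le\frac{g\sqrt\tau}{\lambda\sqrt d}.
\]
Since $\lambda^2=4L\nu^2g^2\sqrt\tau$,
\begin{equation}\label{eq:budget}
\begin{aligned}
&\nu\big(\|r\|+2L\sigma\|J'-J\|_F\big)\\
&\quad\le w_0+\frac{g^2\sqrt\tau}{\lambda}\Big(\frac\nu2+2L\nu^2\Big)\le w_0+\lambda .
\end{aligned}
\end{equation}
Thus Lemma~\ref{lem:tangent} applies. Exchanging $G$ and $G'$ gives the other direction.

\noindent\textbf{Accuracy.} Smoothing changes the answer by at most $\lambda$. The tangent noise has standard deviation at most $\sigma/\sqrt d=\nu g\le\lambda$, and the independent noise has standard deviation $w$. Therefore $\E|\hat y_i-f_i(z_i)|\le3\lambda+w_0$.

It remains to compare the runs with $P$ and with $\tilde A$. Let $e^{(l)}_i$ be the distance between their $l$-th aggregates at node $i$, and let $e^{(0)}=0$. The matrix $\tilde A-P$ is nonnegative, with row sums $\one-P\one$. Hence $e^{(l)}\le Pe^{(l-1)}+\one-P\one$. Iterating gives $e^{(m)}\le\one-P^m\one$, so $|f_i(z_i)-y_i|\le\beta_i$.
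\end{proof}

\subsection{Proof of Theorem~\ref{thm:variants}}\label{app:variants}
\begin{proof}
\noindent\textbf{Part (a).} On $G'$, the answer to $i\in C$ equals
\[
f_i\big(z_i+(PW)_i+\sigma(P(\Xi+U/\sigma))_i\big)+w_0\eta_i .
\]
For fixed $\Xi$, deleting the terms $(PW)_i$ moves the vector of answers by at most $4\sqrt\tau/d^2=w_0/\nu$. Deleting $U/\sigma$ afterwards shifts $\Xi$ by at most $1/\nu$ and produces the answers on $G$. Two applications of Fact~\ref{fact:gauss} prove privacy.

The vector $\sigma(P\Xi)_i$ has independent coordinates of standard deviation at most $\nu g$. The error is therefore at most $\nu g\sqrt k+w_0$, and at most $\nu g+w_0$ for affine heads.

\noindent\textbf{Part (b).} Repeat the proof of Theorem~\ref{thm:main} with $C=V$. The rows outside $\{a,b\}$ are covered by Eq.~(\ref{eq:budget}) with $\tau=d$. For $i\in\{a,b\}$, we have $|(Ju)_i|\le\|P_i\|\|U\|_F\le g$. Lemma~\ref{lem:sens}(c) then gives
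\[
|r_i|\le2g+\frac2d,\qquad
\|J_i'-J_i\|\le\frac2d+\frac{g+2/d}{\lambda\sqrt d}.
\]
These two rows add at most $3g+3/d$ to $\|r\|$.

The assumption $m\le\epsilon d^{3/2}$ implies $\sigma\le8L$. Also, $\sigma/(\lambda\sqrt d)\le1/2$. The two rows therefore add at most
\[
\sqrt2\,(16L/d+g/2+1/d)\le25L/d+g
\]
to $\sigma\|J'-J\|_F$. The value of $w$ required by Lemma~\ref{lem:tangent} thus grows by at most $\nu(5Lg+53L^2/d)$. Adding this amount to the error in Theorem~\ref{thm:main} gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
Smooth each $f_j$ at a scale $\lambda$ chosen below. Put $\sigma=\nu\Delta$, and release
\[
Y_j=\tilde f_j(z)+\sigma\langle\nabla\tilde f_j(z),\xi\rangle+w\eta_j .
\]
Apply Lemma~\ref{lem:tangent} with $u=z(D')-z(D)$. Lemma~\ref{lem:smooth} gives $\|r\|\le\sqrt q\Delta^2/(2\lambda)$ and $\|J'-J\|_F\le\sqrt q\Delta/\lambda$. Hence $Y$ is $(\epsilon,\delta)$-DP whenever
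\begin{equation}\label{eq:product}
\lambda w\ge4L\sigma^2\sqrt q .
\end{equation}

\noindent\textbf{Part (a).} Take $\lambda=w=2\sqrt L\,\sigma q^{1/4}$. Each answer has expected error at most $\lambda+\sigma+w\le3\lambda$.

\noindent\textbf{Part (b).} We make two releases, each with budget $(\epsilon/2,\delta/2)$, and compute $L,\nu,\sigma$ for this budget. The first is $z+\sigma\zeta$, with a fresh standard Gaussian $\zeta$. Let $\mathcal Z$ be a $\sigma$-net of the ball of radius $\sigma\sqrt k$ around this point. The volume bound allows $\ln|\mathcal Z|\le K:=k\ln(1+2\sqrt k)$.

The second release is $Y$, with $\lambda=2\sqrt L\,\sigma K^{1/4}$ and $w=\lambda\sqrt{q/K}$. These values satisfy Eq.~(\ref{eq:product}). Writing $f=(f_1,\dots,f_q)$, we output a point $\hat z\in\mathcal Z$ that minimizes $\|Y-f(\hat z)\|$. Privacy follows from composition and post-processing.

Let $z^*\in\mathcal Z$ be nearest to $z$. Since $\E\|\zeta\|\le\sqrt k$ and $\mathrm{Var}\|\zeta\|\le1$, we have $\E\|z^*-z\|\le2\sigma\le\lambda$. Write $Y=f(z^*)+e+w\eta$. Then $\E\|e\|\le\sqrt q(\lambda+3\sigma)\le\frac52\lambda\sqrt q$.

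Put $v=f(\hat z)-f(z^*)$. Optimality of $\hat z$ gives $\|v\|^2\le2\langle v,e+w\eta\rangle$. Hence $\|v\|\le2\|e\|+2w\Gamma$, where $\Gamma$ is the maximum of zero and the inner products of $\eta$ with the normalized nonzero vectors $f(z')-f(z^*)$, $z'\in\mathcal Z$. These vectors are independent of $\eta$, so $\E\Gamma\le\sqrt{2K}$. It follows that
\[
\E\|f(\hat z)-f(z)\|\le(5+2\sqrt2+1)\lambda\sqrt q .
\]
By Cauchy--Schwarz, the expected average error is at most $9\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recon}}\label{app:recon}
\begin{proof}
\noindent\textbf{Part (a).} An entry changes by at most $2h/\sqrt N$ and by at most 4. It therefore changes by at most their geometric mean.

\noindent\textbf{Part (b).} Clip $\hat\chi$ to $[-2,2]$, which does not increase its error. Its mean squared distance from $\chi(x)$ is then at most $4c_0$ per entry. Each entry $X$ of $Mx/\sqrt N$ satisfies $\E X^4\le3$ and $(|X|-2)_+\le X^2/8$. Thus the mean squared distance between $\chi(x)$ and $Mx/\sqrt N$ is at most $3/64$ per entry. By the triangle inequality and the orthogonality of $M/\sqrt N$,
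\[
\frac1{Np}\E\Big\|\frac{M^T\hat\chi}{\sqrt N}-x\Big\|_F^2\le\Big(2\sqrt{c_0}+\frac{\sqrt3}8\Big)^2<\frac1{13}.
\]
Let $\hat x$ be the matrix of signs of $M^T\hat\chi$. Each wrong sign contributes at least 1 to the squared norm above.

\noindent\textbf{Part (c).} Let $x,x'$ differ only in entry $j$. Let $\pi,\pi'$ be the probabilities that $\hat x_j$ is wrong on these two inputs. Since $(e^2-1)/20<1/3$, Eq.~(\ref{eq:group}) gives $1-\pi\le e^2\pi'+1/3$ and $1-\pi'\le e^2\pi+1/3$. Therefore
\[
\frac{\pi+\pi'}2\ge\frac2{3(1+e^2)}>\frac1{13}.
\]
Averaging over the pairs and over $j$, and using part (b), proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Put $n=4d$ and $\kappa=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le\kappa\le d$. Let $N\le\tau$ be a power of two. Choose the following disjoint groups of nodes: a set $T$ of size $\kappa$, pairs $u_j^+,u_j^-$ for $1\le j\le N$, and \textit{readers} $r_1,\dots,r_N$.

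For $x\in\{\pm1\}^N$, let $G_x$ be the complete graph with all edges between $T$ and $u_j^{-x_j}$ removed, for every $j$. Its degrees are at least $3d$. Flipping one entry of $x$ changes $2\kappa\le2/\epsilon$ edges, none of which touches a reader. There are at most $t$ readers, so Lemma~\ref{lem:recon}(c) applies to any function of their answers. Unused coordinates and unspecified heads are set to zero below.

\noindent\textbf{The term $m\min\{k,\tau\}^{1/4}$.}
Let $N$ be the largest power of two not exceeding $\min\{k,\tau\}$. Let $B\in\R^{n\times N}$ have row $\pm e_j/2$ at $u_j^\pm$ and zero rows elsewhere. Take $H^{(0)}=B$, and let $\phi_{l,i}(v)$ be the projection of $v+B_i$ onto $\B$.

Counting self-loops, every node outside $T$ is adjacent to both $u_j^+$ and $u_j^-$. A node in $T$ is adjacent only to $u_j^{x_j}$ in this pair, and has degree $n-N$. Hence
\[
\tilde AB=\frac{\one_Tx^T}{2(n-N)} .
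\]
As long as the projection is inactive,
\[
H^{(l)}=B+\frac1{2(n-N)}\sum_{s=0}^{l-1}(\tilde A^s\one_T)\,x^T .
\]
For $s\ge1$, every entry of $\tilde A^s\one_T$ is at most $\kappa/(3d)$. Since $m\kappa\sqrt N\le d^2$, every row of the right side has norm at most
\[
\frac12+\frac{\sqrt N}{6d}\Big(1+\frac{m\kappa}{3d}\Big)\le\frac12+\frac16+\frac1{18}<1 .
\]
By induction, the projection is never active. Thus reader $r_i$ has the aggregate $\gamma x$, where
\[
\gamma=\frac1{2(n-N)}\sum_{s=1}^{m-1}(\tilde A^s\one_T)_{r_i}.
\]
The number $\gamma$ does not depend on $i$, by symmetry. It does not depend on $x$ either, because exchanging $u_j^+$ and $u_j^-$ flips $x_j$ while fixing $T$ and the readers.

Consider the walk from $r_i$. At any time, it is at one of the nodes $u_j^{-x_j}$ with probability at most $N/(3d)\le1/3$. From every other node, its next position is in $T$ with probability at least $\kappa/n$. Each summand is therefore at least $2\kappa/(3n)$, and
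\[
\gamma\ge\frac{(m-1)\kappa}{3n^2}=\Omega\Big(\frac m{\epsilon d^2}\Big).
\]

Define $f_{r_i}(\gamma x)=\frac12\gamma N^{1/4}\chi(x)_i$. If $x,x'$ differ in $h$ entries, Lemma~\ref{lem:recon}(a) bounds the change in this value by $\gamma\sqrt{2h}\le\|\gamma x-\gamma x'\|$. So $f_{r_i}$ extends to a 1-Lipschitz head. For $N=1$, we take the extension $f_{r_1}(z)=z/2$. Lemma~\ref{lem:recon}(c), applied to the rescaled answers, shows that the error exceeds $c_0\gamma N^{1/4}/2$.

\noindent\textbf{The term $\sqrt\tau$.}
Now let $N$ be the largest power of two not exceeding $\tau$. From every $G_x$, also remove the edge between $r_i$ and $u_j^{-M_{ij}}$, for all $i,j$. All degrees remain at least $2d$. For a sign $\omega$, put $n_j^\omega=n-|\{i:M_{ij}=-\omega\}|$. This is the degree of $u_j^\omega$ when $x_j=\omega$.

Use one coordinate. Make $H^{(m-2)}=\one_T$, through the input features and constant layers. In layer $m-1$, let node $u_j^\omega$ multiply its aggregate by $n_j^\omega/n\le1$, and let all other nodes output zero. Then $u_j^\omega$ holds $\kappa/n$ if $x_j=\omega$, and zero otherwise. With identity heads,
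\[
y_{r_i}=\frac{\kappa}{n(n-N)}\cdot\frac{N+(Mx)_i}2 .
\]
An affine map followed by clipping turns these predictions into $\chi(x)$. Apply the same map to the answers. Lemma~\ref{lem:recon}(c) shows that the error exceeds $c_0\kappa\sqrt N/(2n^2)=\Omega(\sqrt\tau/(\epsilon d^2))$.

\noindent\textbf{Ordinary edge DP.}
Take $N=1$, the original graphs $G_x$, a constant layer with $H^{(m-1)}=\one_T$, and identity heads. The prediction at $u_1^+$ is $\kappa(1+x_1)/(2n)$. Under ordinary edge DP, Lemma~\ref{lem:recon}(c) also applies to this user's answer. The error exceeds $c_0\kappa/(2n)=\Omega(1/(\epsilon d))$.

In each privacy model, we choose the network that gives the largest of the applicable bounds. This proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowergeneral}}\label{app:lowergeneral}
\begin{proof}
We construct at most $\min\{k,q\}$ queries on at most $\min\{k,q\}$ coordinates. Repeating them cyclically to obtain exactly $q$ queries costs at most a factor of 2 in the average error. Let $p=\lfloor\ln(\epsilon/\delta)\rfloor$. The assumptions give $\frac12\ln(1/\delta)\le p\le\min\{k,q\}$.

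\noindent\textbf{Case (i): $p<14$.} Here $\ln(1/\delta)$ is bounded by a constant. Let $N$ be the largest power of two not exceeding $\min\{k,q\}$, and let $\kappa=\lfloor1/\epsilon\rfloor$. For $x\in\{\pm1\}^N$, let $D_x$ contain $\kappa$ copies of $\Delta x_je_j$ for each $j$. Its sum is $\kappa\Delta x$.

By Lemma~\ref{lem:recon}(a), the functions $f_i(\kappa\Delta x)=\frac12\kappa\Delta N^{1/4}\chi(x)_i$ have 1-Lipschitz extensions. Flipping one entry of $x$ takes $2\kappa$ additions and removals. Lemma~\ref{lem:recon}(c) gives an error of $\Omega(N^{1/4}\Delta/\epsilon)$.

\noindent\textbf{Case (ii): $p\ge14$.} Let $N$ be the largest power of two with $Np\le\min\{k,q\}$, and let $s=\lfloor p/(10\epsilon)\rfloor\ge1$. By comparing volumes, the unit ball of $\R^p$ contains $2^p$ points at pairwise distance at least $1/2$. Label them $v(\omega)$, for $\omega\in\{\pm1\}^p$.

For $x\in\{\pm1\}^{N\times p}$ and each row $x_j$, let $D_x$ contain $s$ copies of $\Delta v(x_j)$, placed in the $j$-th block of $p$ coordinates. If $x,x'$ differ in $h$ rows, their sums are at distance at least $s\Delta\sqrt h/2$. By Lemma~\ref{lem:recon}(a), the $Np$ entries of $\frac16s\Delta N^{1/4}\chi(x)$ extend to 1-Lipschitz functions of the sum. These are our queries.

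Suppose that their expected average error is at most $c_0s\Delta N^{1/4}/6$ on every dataset. Choose $x$ and $j$ uniformly at random. By Lemma~\ref{lem:recon}(b) and Markov's inequality, the decoded row $\hat x_j$ differs from $x_j$ in at most $2p/13$ entries with probability at least $1/2$.

Now remove the $s$ records of block $j$. The output becomes independent of $x_j$. By Hoeffding's inequality, the same event then has probability at most $\exp(-2p(9/26)^2)\le e^{-p/5}$. Apply Eq.~(\ref{eq:group}) for each fixed $x$ and $j$, and average. Since $\delta/\epsilon\le e^{-p}$, we obtain
\[
\tfrac12\le e^{p/10}\big(e^{-p/5}+e^{-p}\big)\le2e^{-p/10}<\tfrac12 ,
\]
a contradiction. The error is therefore $\Omega(s\Delta N^{1/4})$, which is $\Omega(\min\{k,q\}^{1/4}p^{3/4}\Delta/\epsilon)$.
\end{proof}

\end{document}
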